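# Doubly Robust Permutation Tests of Independence with Finite Sample Guarantees for Every Statistic

Claude

*Autonomous unpublished manuscript*

**Abstract.** To test whether two stochastic systems are independent, one can fit a model to each and permute the residuals. Residuals are not exchangeable, so the exact level of the test is lost. We show that the loss is of second order for every test statistic. For any two independent random vectors, the excess type I error is bounded by an explicit term in which their deviations from exchangeability are *multiplied*. This requires no mixing, moment or model assumptions. For linear systems with smooth noises, arbitrary inputs and unknown orders, the level error is $O(\sqrt{nR_1R_2})$, where $R_1,R_2$ are the excess prediction errors of the two models. This rate is sharp. We also construct a dithered test with a distribution-free, non-asymptotic level, and prove that its power approaches that of the same test run on the dithered true innovations.

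**Index Terms:** independence tests, permutation tests, double robustness, stochastic linear systems

## I. Introduction

Permutation tests are widely used for testing independence because, on i.i.d. data, they are exact whichever statistic is chosen. In system identification and time series analysis the i.i.d. variables are the innovations, and these can only be estimated. This paper determines how much of the guarantee survives when residuals are permuted in their place. The question matters most for statistics that are hard to expand in the model parameters, such as nearest-neighbor estimates or trained classifiers.

Tamás, Bálint and Csáji [1] obtained a finite sample test for synchronous linear systems of known orders. They maximize a permutation rank over a confidence region, as in [2], and prove consistency for Lipschitz statistics. For a single fitted model, asymptotic theory exists for particular statistics, including cross-correlations [3], [4] and the Hilbert–Schmidt independence criterion (HSIC) [5]. For covariance-type statistics it is known that only the product of two estimation errors has to be small [6], [7], also under permutation calibration [8]. The bounds of [9] for approximate randomization tests depend on the statistic. Bounds that hold for every statistic are typically of first order [10], [11]. In our setting, comparing the residuals with an i.i.d. sample in total variation requires far more data for fitting than for testing. The closest result is that of Kim et al. [12], who control local permutation tests for all binning-based statistics, but for i.i.d. triples. Shift tests [13] allow any statistic, but need a stationary series, which arbitrary inputs rule out.

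Our main result, Theorem 1, is a product bound for every statistic and arbitrary serial dependence. To our knowledge it is the first of this kind. From it we derive guarantees for stationary sequences (Theorem 2), for identified linear systems (Theorem 3) and for arbitrary noise distributions (Theorem 4). Theorem 5 treats power, and Theorem 6 removes sample splitting in parametric models.

## II. Problem Setting

Following [1], we study the scalar systems

$$
Y_t=G_1(q^{-1})U_t+H_1(q^{-1})E_t,\qquad Z_t=G_2(q^{-1})V_t+H_2(q^{-1})N_t,
$$

where $q^{-1}$ is the backshift operator. The times $-n_0<t\le 0$ are used for training and the times $t\in[n]\doteq\{1,\dots,n\}$, $n\ge2$, for testing. We make the following assumptions.

- **A1** *The filters are causal, and $H_1,H_2$ are monic.*
- **A2** *The inputs are deterministic, and all signals vanish for $t\le -n_0$.*
- **A3** *Each of $\{E_t\}$ and $\{N_t\}$ is an i.i.d. sequence.*
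- **A4** *Causal models $\hat G_i,\hat H_i$, with $\hat H_i$ monic, are computed from the training data by any method.*

The filters need not be rational, the models may be misspecified, and the two inputs may coincide. Outputs and noises determine each other, so independence of the outputs is the hypothesis

$$
\mathcal H_0:\quad \{E_t\}\text{ and }\{N_t\}\text{ are independent.}
$$

Let $\mathcal T$ be the $\sigma$-algebra of the training data. The residuals are $\hat E_t\doteq\hat H_1^{-1}(Y_t-\hat G_1U_t)$ and $\hat N_t\doteq\hat H_2^{-1}(Z_t-\hat G_2V_t)$. Writing $\hat H_1^{-1}H_1=1+\sum_{j\ge1}a_jq^{-j}$, we have, as vectors indexed by $[n]$,

$$
\hat E=E+\Delta(E),\qquad \Delta(E)\doteq AE+d. \tag{1}
$$

Here $A$ is the strictly lower triangular Toeplitz matrix built from $a=(a_1,\dots,a_{n-1})$. The vector $d$ collects the effects of the inputs and the training noises. Both $A$ and $d$ are $\mathcal T$-measurable. The second system has the same decomposition, and we add an index $i=1,2$ where needed.

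## III. Permutation Tests for the Non-Exchangeable Case

In this section we set the systems aside and consider arbitrary random vectors $X,W\in\mathbb R^n$.

### A. Resampling

For $\pi\in S_n$ let $x_\pi\doteq(x_{\pi(1)},\dots,x_{\pi(n)})$. Let $x^{st}$ be $x$ with entries $s$ and $t$ swapped. We identify a test with its rejection probability given the data.

**Definition 1.** *A measurable $\varphi:\mathbb R^n\times\mathbb R^n\to[0,1]$ is a level $\alpha$ permutation test if, for all $x,w$,*

1. *$\varphi(x_\pi,w_\pi)=\varphi(x,w)$ for every $\pi\in S_n$;*
2. *$\frac1{n!}\sum_\pi\varphi(x,w_\pi)\le\alpha$.*

*It is exact if 2) always holds with equality.*

The standard example is the *rank test* of [1], [14]. Take any statistic $T$ of the unordered pairs and $m-1$ independent uniform permutations $\pi_j$. Reject if $T(x,w)$ is among the $r$ largest of $T(x,w),T(x,w_{\pi_1}),\dots,T(x,w_{\pi_{m-1}})$, breaking ties at random. This test is exact with $\alpha=r/m$. Throughout, "statistic" means a function of the unordered pairs. Any other procedure is covered if the pairs are passed to it in random order.

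### B. Two Hellinger Inequalities

Let $h^2(P,Q)\doteq\int(\sqrt{dP}-\sqrt{dQ})^2$. For random variables, $h$ refers to their laws. Recall that $h$ is a metric, and that $h^2$ is jointly convex, does not increase under measurable maps, and is at most the Kullback–Leibler (KL) divergence.

The first lemma compares a mixture of products with the product of its marginals. A comparison of this type also underlies [12].

**Lemma 1.** *Let $\mu_1,\dots,\mu_\ell$ and $\nu_1,\dots,\nu_\ell$ be probability mass functions with averages $\bar\mu$ and $\bar\nu$. Then*

$$
h^2\Big(\frac1\ell\sum_t\mu_t\otimes\nu_t,\ \bar\mu\otimes\bar\nu\Big)\le\frac1{\ell^2}\sum_{s<t}h^2(\mu_s,\mu_t)\,h^2(\nu_s,\nu_t).
$$

*Proof.* Fix a point $(x,w)$. Regard $u_t=\sqrt{\mu_t(x)}$ and $v_t=\sqrt{\nu_t(w)}$ as elements of $L^2$ of the uniform law on $[\ell]$. The point contributes $(\|uv\|-\|u\|\|v\|)^2$ to the left side.

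Write $u=\bar u+f$ and $v=\bar v+g$, where $\bar u,\bar v$ are the means. Put $\kappa=\langle f,g\rangle$ and $z=\bar ug+\bar vf$. In $\mathbb R\oplus L^2\oplus\mathbb R$ consider

$$
y=\big(\bar u\bar v+\kappa,\ z+fg-\kappa,\ 0\big),\qquad
y'=\big(\bar u\bar v-\kappa,\ z,\ \sqrt{\|f\|^2\|g\|^2-\kappa^2}\,\big).
$$

The first two entries of $y$ are the mean and the centered part of $uv$, so $\|y\|=\|uv\|$. Since $\|z\|^2=\bar u^2\|g\|^2+\bar v^2\|f\|^2+2\bar u\bar v\kappa$, we also have $\|y'\|=\|u\|\|v\|$. Hence the contribution is at most

$$
\|y-y'\|^2=\|fg\|^2+\|f\|^2\|g\|^2+2\kappa^2=\frac1{\ell^2}\sum_{s<t}(u_s-u_t)^2(v_s-v_t)^2 .
$$

The last equality follows by expanding $(f_s-f_t)^2(g_s-g_t)^2$ and using that $f,g$ are centered. Now sum over $(x,w)$. ∎

The second lemma is a one-sided form of the Hellinger chain rule, cf. [15], with constant one.

**Lemma 2.** *Let $P,Q$ be laws of $(\omega_0,\dots,\omega_n)$ that agree on $\omega_0$. Suppose that for $k\ge1$ the conditional laws $P_k,Q_k$ of $\omega_k$ given its predecessors are finitely supported. Then every measurable $\varphi$ with values in $[0,1]$ satisfies*

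$$
\sqrt{\mathbb E_P\varphi}\le\sqrt{\mathbb E_Q\varphi}+\Big(\sum_{k=1}^n\mathbb E_P\,h^2(P_k,Q_k)\Big)^{1/2}.
$$

*Proof.* Work under $P$. Put $\chi_k=\sqrt{Q_k(\omega_k)/P_k(\omega_k)}$, $L_k=\chi_1\cdots\chi_k$, $L_0=1$ and $h_k=h(P_k,Q_k)$. Given the past, $\chi_k$ has mean $1-h_k^2/2$ and second moment at most one. So for $0\le c\le1$,

$$
\mathbb E[(1-c\chi_k)^2\mid\text{past}]\le(1-c)^2+h_k^2 .
$$

For $c>1$ we have $(1-c\chi_k)_+^2\le(1-\chi_k)^2$, and the case $c=1$ applies. Taking $c=L_{k-1}$ and iterating gives $\mathbb E_P(1-L_n)_+^2\le\sum_k\mathbb E_Ph_k^2$.

Finally, $1\le L_n+(1-L_n)_+$ and $\mathbb E_P[\varphi L_n^2]\le\mathbb E_Q\varphi$. The claim follows from the triangle inequality in $L^2(\varphi\,dP)$. ∎

### C. The Product Bound

As in [11], we measure non-exchangeability by the effect of swapping two entries.

**Theorem 1.** *Let $X,W\in\mathbb R^n$ be independent random vectors, and let*

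$$
\eta^2\doteq\frac1n\sum_{s<t}h^2(X,X^{st})\;h^2(W,W^{st}).
$$

*Then every level $\alpha$ permutation test satisfies*

$$
\mathbb E\,\varphi(X,W)\le(\sqrt\alpha+\eta)^2. \tag{2}
$$

*If the test is exact, then also $|\mathbb E\varphi(X,W)-\alpha|\le2\eta+\eta^2$.*

*Proof.* We reveal the pairs in random order, a device familiar from pinning arguments [16]. Let $\pi,\pi'$ be independent uniform permutations, independent of the data. Let $\omega_0$ consist of the order statistics of $X$ and those of $W$. Define $P$ by $\omega_k=(X_{\pi(k)},W_{\pi(k)})$ and $Q$ by $\omega_k=(X_{\pi(k)},W_{\pi'(k)})$. By Definition 1,

$$
\mathbb E_P\varphi=\mathbb E\varphi(X,W),\qquad \mathbb E_Q\varphi\le\alpha .
$$

The kernel $Q_k$ is the product of the empirical distributions of the $\ell=n-k+1$ unused values of $X$ and of $W$.

To bound $h^2(P_k,Q_k)$, condition also on $\pi(1),\dots,\pi(k-1)$, and call the set of these times $S$. Let $F(x)$ consist of the order statistics of $x$ and the subvector $x_S$. For $t\notin S$, let $\mu_t$ be the law of $X_t$ given $F(X)$, and let $\nu_t$ be the law of $W_t$ given $F(W)$. These laws are finitely supported.

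The vectors $X$ and $W$ remain independent given $F(X)$ and $F(W)$, and $\pi(k)$ is uniform outside $S$. So under this finer conditioning $\omega_k$ has law

$$
\frac1\ell\sum_{t\notin S}\mu_t\otimes\nu_t .
$$

The empirical distribution $\ell^{-1}\sum_{t\notin S}\delta_{X_t}$ is a function of $F(X)$, and therefore equals its conditional expectation $\bar\mu$. The same holds for $W$, so $Q_k=\bar\mu\otimes\bar\nu$. As $Q_k$ depends only on $\omega_0,\dots,\omega_{k-1}$, convexity and Lemma 1 give

$$
\mathbb E_Ph^2(P_k,Q_k)\le\frac1{\ell^2}\,\mathbb E\sum_{s<t,\ s,t\notin S}h^2(\mu_s,\mu_t)\,h^2(\nu_s,\nu_t).
$$

For fixed $S$ and $s,t\notin S$, the two factors are independent. Moreover $F(X^{st})=F(X)$, so

$$
\mathbb E\,h^2(\mu_s,\mu_t)=h^2\big((F(X),X_s),(F(X),X_t)\big)\le h^2(X,X^{st}),
$$

because the two pairs are the images of $X$ and $X^{st}$ under $x\mapsto(F(x),x_s)$. The same bound holds for $W$.

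Two given times both lie outside $S$ with probability $\ell(\ell-1)/(n(n-1))$. Therefore

$$
\sum_{k=1}^n\mathbb E_Ph^2(P_k,Q_k)\le\frac{\eta^2}{n-1}\sum_{\ell=2}^n\frac{\ell-1}{\ell}\le\eta^2,
$$

and Lemma 2 yields (2). For an exact test, apply (2) also to $1-\varphi$, which has level $1-\alpha$. ∎

If either vector is exchangeable, then $\eta=0$ and we recover the classical guarantee. If all squared swap distances are $o(n^{-1/2})$, then $\eta\to0$, even though both vectors may be asymptotically singular to every exchangeable law. By Borel isomorphism, the entries may also be vectors.

### D. Stationary Sequences

For a stationary sequence, the swap distances can be replaced by the mutual information $\rho_X\doteq I(X_0;X_{-1},X_{-2},\dots)$, provided that a small part of the sample is discarded.

**Theorem 2.** *Let $\{X_t\}$ and $\{W_t\}$ be independent stationary sequences with finite $\rho_X,\rho_W$. Discard each of the first $n$ pairs independently with probability $\delta\in(0,1)$. Apply any level $\alpha$ permutation test to the rest, accepting if fewer than two pairs remain. Then*

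$$
\mathbb P(\text{reject})\le\Big(\sqrt\alpha+\frac{12}{\delta}\sqrt{n\rho_X\rho_W}\Big)^2 .
$$

*Proof.* Let $S$ be the retained set. Put $\iota_t(S)=I(X_t;X_{S\setminus\{t\}})$, which increases with $S$, and define $\iota'_t(S)$ likewise for $W$.

Replacing $X_s$ and $X_t$ in $X_S$ by independent copies of $X_0$ gives a swap-invariant vector. The KL divergence of $X_S$ from it is at most $\iota_s+\iota_t$. By the triangle inequality, $h^2(X_S,X_S^{st})\le4(\iota_s+\iota_t)$. By Cauchy–Schwarz, the quantity in Theorem 1 satisfies

$$
\eta_S^2\le32\Big(\sum_{t\in[n]}\iota_t(S)^2\Big)^{1/2}\Big(\sum_{t\in[n]}\iota_t'(S)^2\Big)^{1/2}. \tag{3}
$$

As in [17], write $S=S_1\cap S_2$, where $S_1,S_2$ are independent and retain each time with probability $c=\sqrt{1-\delta}$. Monotonicity gives

$$
\mathbb E\,\iota_t(S)^2\le\mathbb E[\iota_t(S_1)\iota_t(S_2)]=(\mathbb E\,\iota_t(S_1))^2 .
$$

We bound the right side by the chain rule in random order, cf. [18]. Attach independent uniform labels on $[0,1]$ to the times $1,\dots,L$, where $L>n$. The KL divergence of $(X_1,\dots,X_L)$ from the product of its marginals is at most $L\rho_X$, by the chain rule in time order. It also equals the sum over $j$ of the information between $X_j$ and the entries with smaller labels.

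For at least $L-n$ indices $j$, the window $[n]+j-t$ lies in $[L]$. With probability $1-c$ the label of $j$ exceeds $c$, and then $j$ is preceded by all times in the window with label at most $c$. By stationarity,

$$
(L-n)(1-c)\,\mathbb E\,\iota_t(S_1)\le L\rho_X .
$$

Letting $L\to\infty$ and using $1-c\ge\delta/2$, we get $\mathbb E\iota_t(S_1)\le2\rho_X/\delta$. Now (3) and Cauchy–Schwarz give $\mathbb E\eta_S^2\le128\,n\rho_X\rho_W/\delta^2$. Apply Theorem 1 given $S$, and then Minkowski's inequality. ∎

This covers nonlinear models. Let $X_t$ be a fixed forecaster's continuous predictive distribution function, evaluated at the stationary output $Y_t$. By data processing, $\rho_X$ is at most the forecaster's excess logarithmic loss. So if the product of the two excess losses is $o(1/n)$, every permutation test is asymptotically valid after a vanishing fraction of the pairs is discarded.

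## IV. Robust Independence Tests

We return to the systems of Section II.

### A. The Plug-In Test

The simplest procedure treats the residuals as if they were the innovations.

> **Algorithm 1: Plug-In Independence Test**
>
> **Inputs:** data, identification method, statistic $T$, integers $1\le r\le m$
>
> 1. Fit both models on the training data.
> 2. Compute $\hat E_t$ and $\hat N_t$ for $t\in[n]$.
> 3. Run the rank test with level $r/m$ on $(\hat E,\hat N)$.

Define $R_1\doteq\max_{t\in[n]}\mathbb E[\Delta_t^2\mid\mathcal T]$, and $R_2$ likewise. For centered noises, $R_i$ is the largest excess mean square one-step prediction error of model $i$. In this subsection we assume:

- **A5** *The noises have finite variances and absolutely continuous densities, with finite Fisher informations for location $J_1,J_2$.*

**Theorem 3.** *Assume A1–A5 and $\mathcal H_0$. On the event that the operator norms of $A_1,A_2$ are at most $1/2$, every level $\alpha$ permutation test satisfies*

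$$
\mathbb E[\varphi(\hat E,\hat N)\mid\mathcal T]\le\Big(\sqrt\alpha+12\sqrt{n\,J_1J_2\,R_1R_2}\Big)^2 .
$$

*Proof.* Condition on $\mathcal T$, so that $\hat E$ and $\hat N$ are independent. Adding a constant to all entries does not change swap distances. We may therefore center $E$ and absorb the resulting change of $AE$ into $d$, which leaves $\Delta$ unchanged. Let $f$ be the density of the centered noise and $v$ its variance. Then $\mathbb E\Delta_u^2=v\sum_{j<u}a_j^2+d_u^2$.

Fix $s<t$, and let $\Pi$ be the projection that sets coordinates $s,t$ to zero. For $\lambda\in[0,1]$ put

$$
A_\lambda=\lambda A+(1-\lambda)\Pi A\Pi,\qquad d_\lambda=\lambda d+(1-\lambda)\Pi d,\qquad X_\lambda=(I+A_\lambda)E+d_\lambda .
$$

At $\lambda=1$ this vector is $\hat E$. At $\lambda=0$ its law is invariant under the swap, since entries $s,t$ are $E_s,E_t$ and no other entry involves them.

The density of $X_\lambda$ is $p_\lambda(x)=\prod_uf(e_u)$, where $e=(I+A_\lambda)^{-1}(x-d_\lambda)$ is polynomial in $\lambda$. By A5, $\sqrt f$ is absolutely continuous, hence so is $\lambda\mapsto\sqrt{p_\lambda(x)}$. With dots denoting derivatives in $\lambda$,

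$$
\dot e=-(I+A_\lambda)^{-1}(\dot Ae+\dot d),
$$

so $\dot e_u$ depends only on $e_1,\dots,e_{u-1}$. The score $\sum_u(f'/f)(e_u)\dot e_u$ is thus a sum of martingale differences. Since $\|A_\lambda\|\le1/2$, its variance is

$$
J_1\mathbb E\|\dot e\|^2\le4J_1\big(v\|\dot A\|_F^2+d_s^2+d_t^2\big)\le16J_1R_1 .
$$

For the last step, note that $\dot A$ retains only rows and columns $s,t$ of $A$. The two rows, together with $d_s^2+d_t^2$, contribute $\mathbb E\Delta_s^2+\mathbb E\Delta_t^2$. Each column contributes at most $\mathbb E\Delta_n^2$.

It follows that $\|\partial_\lambda\sqrt{p_\lambda}\|_2\le2\sqrt{J_1R_1}$. Integrating over $\lambda$ and using the triangle inequality through the swap-invariant law gives $h^2(\hat E,\hat E^{st})\le16J_1R_1$. The same argument applies to $\hat N$. Hence $\eta^2\le128\,nJ_1J_2R_1R_2$ in Theorem 1. ∎

The norm condition holds if $\|\hat H_i^{-1}H_i-1\|_{H^\infty}\le1/2$. Suppose that it holds with probability tending to one and that $R_1R_2=o_P(1/n)$. Then the two-sided bound in Theorem 1 shows that the type I error of Algorithm 1 tends to $r/m$, uniformly over all statistics. At the parametric rate $R_i=O_P(1/n_0)$, a training sample with $n_0/\sqrt n\to\infty$ is enough.

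### B. A Distribution-Free Test

Section V-C shows that A5 cannot simply be dropped. For arbitrary noises we create the required smoothness by adding Gaussian dither. Put

$$
B_1\doteq\|a\|_1\max_{t\in[n]}|E_t|+\|d\|_\infty,
$$

and define $B_2$ likewise. The value of $B_1$ does not depend on the order of $E_1,\dots,E_n$. For $p\in\{1,2\}$, (1) gives

$$
\|\Delta(E^{st})^{st}-\Delta(E)\|_p\le\|A(E^{st}-E)\|_p+\|\Delta(E)^{st}-\Delta(E)\|_p\le2^{2+1/p}B_1. \tag{4}
$$

In place of A5 we assume:

- **A6** *Statistics $\hat B_i$ are available with $\mathbb P(B_i>\hat B_i)\le\beta$ for $i=1,2$.*

The confidence regions assumed in [1], such as those of Sign-Perturbed Sums [19], provide these statistics. Indeed, $a$, $d$ and $E$ can be computed for each candidate system, and $\hat B_1$ may be any upper bound on the resulting values of $B_1$ over the region. This step does not involve $T$.

> **Algorithm 2: Distribution-Free Independence Test**
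>
> **Inputs:** data, identification method, statistic $T$, level $\alpha$, bounds $\hat B_1,\hat B_2$, and $\mathcal T$-measurable dither sizes $\sigma_1,\sigma_2>0$
>
> 1. Fix $r,m$ and $\tau>0$ with $(\sqrt{r/m}+\tau)^2+2\beta\le\alpha$.
> 2. Compute the residuals as in Algorithm 1.
> 3. If $6\sqrt n\,\hat B_1\hat B_2>\tau\sigma_1\sigma_2$, stop without rejecting.
> 4. Set $X=\hat E+\sigma_1\xi$ and $W=\hat N+\sigma_2\zeta$, with independent standard normal vectors $\xi,\zeta$.
> 5. Run the rank test with level $r/m$ on $(X,W)$.

**Theorem 4.** *Assume A1–A4, A6 and $\mathcal H_0$. For every $n$, every statistic and all noise distributions, Algorithm 2 rejects with probability at most $\alpha$.*

*Proof.* Condition on $\mathcal T$ and on the order statistics of $E$ and $N$. Then $B_1,B_2$ are fixed, $X$ and $W$ are independent, and $E^{st}$ has the law of $E$. Thus $X^{st}$ has the law of $E+\Delta(E^{st})^{st}+\sigma_1\xi$.

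Gaussian laws with covariance $\sigma^2I$ and means $y,y'$ satisfy $h^2\le\|y-y'\|_2^2/(4\sigma^2)$. By joint convexity and (4), $h^2(X,X^{st})\le8B_1^2/\sigma_1^2$, and similarly for $W$. Hence

$$
\eta\le\frac{6\sqrt n\,B_1B_2}{\sigma_1\sigma_2}.
$$

Where the right side is at most $\tau$, Theorem 1 bounds the conditional rejection probability of the rank test by $(\sqrt{r/m}+\tau)^2$. Where it exceeds $\tau$, the algorithm can pass step 3 only if $B_i>\hat B_i$ for some $i$. That event has probability at most $2\beta$. ∎

### C. Oracle Power and Consistency

For the power analysis we use the synchronous alternatives of [1].

- **A7** *The pairs $(E_t,N_t)$ are i.i.d., and $T$ is unchanged when a constant is added to all entries of either argument.*

The invariance holds for rank statistics, distance covariance and HSIC with translation-invariant kernels. Let $p_{\rm or}$ be the power of the oracle that runs step 5 on $(E+\sigma_1\xi,\,N+\sigma_2\zeta)$. Put $b_i=B_i/\sigma_i$ and $b^2=b_1^2+b_2^2$.

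**Theorem 5.** *Assume A1–A4 and A7. For every joint noise distribution, Algorithm 2 satisfies*

$$
|\mathbb P(\text{reject})-p_{\rm or}|\le\mathbb P(\text{stop in step 3})+\mathbb E\min\{1,\ 2b+4\sqrt n\,b^2\}.
$$

*Proof.* It suffices to compare the two rank tests. Condition on $\mathcal T$ and on the multiset of the $n$ innovation pairs, listed as $e_1,\dots,e_n$. Pair $k$ occurs at time $\pi(k)$, with $\pi$ uniform. Let $D_k(\pi)\in\mathbb R^2$ contain the two residual errors at that time, divided by $\sigma_1$ and $\sigma_2$. Up to order, the data are

$$
e_k+\operatorname{diag}(\sigma_1,\sigma_2)\,(D_k(\pi)+g_k),\qquad k\in[n],
$$

with independent standard normal $g_k\in\mathbb R^2$.

Let $c=n^{-1}\sum_k\mathbb ED_k$ and $\tilde D_k=D_k-c$. By A7 we may replace $D$ by $\tilde D$. The $i$th coordinate of $\tilde D_k$ is at most $2b_i$ in absolute value.

Given $\pi(k)=t$, every other time holds a uniformly chosen other pair. The conditional mean of the first system's error at time $t$ is therefore

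$$
d_t+\Big(\sum_{j<t}a_j\Big)\frac{\sum_le_{l,1}-e_{k,1}}{n-1}.
$$

This varies with $k$ by at most $2B_1/(n-1)$. Hence the $i$th coordinate of $\mathbb E\tilde D_k$ is at most $2b_i/(n-1)$ in absolute value.

We use the second moment method [20]. The likelihood ratio of $\tilde D(\pi)+g$ with respect to $g$ has second moment $\mathbb E\exp\langle\tilde D(\pi),\tilde D(\pi')\rangle$, where $\pi'$ is an independent copy of $\pi$.

Fix $\pi'$. The exponent has mean at most $4b^2n/(n-1)\le8b^2$. By (4) with $p=1$, it changes by at most $16b^2$ when $\pi$ is altered by a transposition. Reveal $\pi(1),\pi(2),\dots$ in turn, as in [21]. Any two choices at a given step can be coupled by a transposition, so each martingale increment lies in an interval of length $16b^2$. By Hoeffding's lemma, the second moment is at most $\exp(8b^2+32nb^4)$.

The KL divergence is then at most $8b^2+32nb^4$. By Pinsker's inequality, the total variation distance is at most $2b+4\sqrt n\,b^2$. Averaging over the conditioning completes the proof. ∎

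If $B_i/\sigma_i$ and $\hat B_i/\sigma_i$ are $o_P(n^{-1/4})$ and $\tau$ is fixed, the power difference vanishes uniformly over the statistics in A7. This holds for fixed and local alternatives alike. Gaussian characteristic functions have no zeros, so the dithered innovations are dependent exactly when the original ones are. With constant $\sigma_i$, consistency on i.i.d. data therefore carries over to Algorithm 2. Unlike the consistency theorem of [1], this requires an estimation rate, but it requires no continuity of the statistic.

### D. Estimation from the Full Sample

In regular parametric models, asymptotic validity needs neither a training sample nor dither. Let $n_0=0$ and replace A4 by the following assumption.

- **A8** *The first system belongs to a parametric family with true parameter $\theta_*\in\mathbb R^k$. The law of $(Y_1,\dots,Y_n)$ under $\theta_*$ is contiguous to its law under $\theta_n$ whenever $\theta_n-\theta_*=O(n^{-1/2})$. The estimate $\hat\theta$ uses only this system's data, is $\sqrt n$-consistent, and takes values in $n^{-1/2}\mathbb Z^k$. The same holds for the second system.*

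Contiguity follows from local asymptotic normality; see [22] for ARMA models. The grid condition is Le Cam's discretization, and can be met by rounding any $\sqrt n$-consistent estimate.

**Theorem 6.** *Assume A1–A3, A8 and $\mathcal H_0$. Swap $\hat N_1$ and $\hat N_2$ with probability $1/2$, and apply any level $\alpha$ permutation test $\varphi_n$. Then $\limsup_n\mathbb P(\text{reject})\le\alpha$.*

*Proof.* Let $\mu,\nu$ be the noise laws. The residual vector at $\theta_n$ has law $\mu^n$ under $\theta_n$, so its true law is contiguous to $\mu^n$. With arbitrarily high probability, $\hat\theta$ is one of a bounded number of grid points within $O(n^{-1/2})$ of $\theta_*$. By a union bound, the law of $\hat E$ is contiguous to $\mu^n$. Likewise, that of $\hat N$ is contiguous to $\nu^n$.

By property 1) of Definition 1, we may apply independent random swaps to both vectors. Fix $\varepsilon>0$. By contiguity, there is $M$ such that for large $n$ the two resulting laws dominate measures $f\,d\mu^n$ and $g\,d\nu^n$ of mass at least $1-\varepsilon$. Here $0\le f,g\le M$, and both functions are invariant under the transposition $(1\,2)$.

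Let $\bar f$ be the average of $f$ over $S_n$ and $f_0=f-\bar f$, and similarly for $g$. With $\pi$ uniform, put $K=\mathbb E_\pi[\pi f_0\otimes\pi g_0]$. In $L^2(\mu^n\otimes\nu^n)$, Definition 1 gives

$$
\mathbb P(\text{reject})\le2\varepsilon+\langle\varphi_n,\bar f\otimes\bar g\rangle+\langle\varphi_n,K\rangle\le2\varepsilon+\alpha+\|K\| .
$$

We bound $\|K\|$ by Gowers' quasirandomness argument [23]. The function $f_0$ has no component in the trivial representation. It has none in the sign representation either, being invariant under $(1\,2)$. For $n\ge5$, all other irreducible representations of $S_n$ have dimension at least $n-1$. Write $f_0=\sum_{j\ge1}f_j$, with the $f_j$ in orthogonal irreducible subspaces. By Schur orthogonality and the triangle inequality,

$$
\big(\mathbb E_\pi\langle f_0,\pi f_0\rangle^2\big)^{1/2}\le\sum_{j\ge1}\frac{\|f_j\|^2}{\sqrt{n-1}}\le\frac{M}{\sqrt{n-1}} .
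$$

The same holds for $g_0$. Hence $\|K\|^2=\mathbb E_\pi[\langle f_0,\pi f_0\rangle\langle g_0,\pi g_0\rangle]\le M^2/(n-1)$. Let $n\to\infty$ and then $\varepsilon\to0$. ∎

## V. Illustrative Examples

### A. AR(1) Systems

Let $Y_t=\theta_*Y_{t-1}+E_t$ with $|\theta_*|<1$. Then $a_j=(\theta_*-\hat\theta)\theta_*^{j-1}$ and $d_t=(\theta_*-\hat\theta)\theta_*^{t-1}Y_0$. For centered noise with variance $v$,

$$
R_1\le(\theta_*-\hat\theta)^2\max\{Y_0^2,\ v/(1-\theta_*^2)\}.
$$

For two such systems with $\sqrt{n_0}$-consistent estimates, Theorem 3 bounds the conditional excess type I error by $O_P(\sqrt n/n_0)$.

If $[\hat\theta-\varepsilon,\hat\theta+\varepsilon]\subseteq[-\varrho,\varrho]$ is a $1-\beta$ confidence interval and $\varrho<1$, then A6 holds with

$$
\hat B_1=\frac{2\varepsilon}{1-\varrho}\max_{0\le t\le n}|Y_t| .
$$

Suppose that $n_0=n$, that $\varepsilon$ and $\hat\theta-\theta_*$ are $O_P(n^{-1/2})$, and that the noise has a finite fourth moment. Then $B_1$ and $\hat B_1$ are $o_P(n^{-1/4})$, as required for oracle power.

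### B. Sharpness of the Product Rate

Take $Y_t=\theta_*U_t+E_t$ and $Z_t=\gamma_*U_t+N_t$, with $U_t=(-1)^t$ and independent standard normal noises. Suppose the gains are estimated with errors $\varepsilon_1,\varepsilon_2\to0$, where $\sqrt n\,\varepsilon_1\varepsilon_2\to\lambda>0$. Then

$$
\hat E_t=E_t+\varepsilon_1(-1)^t,\qquad \hat N_t=N_t+\varepsilon_2(-1)^t .
$$

Here $J_i=1$ and $R_i=\varepsilon_i^2$. The squared swap distances equal $2(1-e^{-\varepsilon_i^2})$ for times of different parity and vanish otherwise, so $\eta\to\lambda$.

The sample correlation, multiplied by $\sqrt n$, converges in law to $\mathcal N(\lambda,1)$. Its permutation distribution converges to $\mathcal N(0,1)$ by the combinatorial central limit theorem [24]. The one-sided test using all permutations therefore has limiting type I error $\Phi(\lambda-z_{1-\alpha})$, where $\Phi$ is the standard normal distribution function and $z_{1-\alpha}$ is its quantile. This exceeds $\alpha$ by order $\lambda$ for small $\lambda$, and tends to one as $\lambda\to\infty$. So Theorems 1 and 3 are sharp up to constants.

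Multiplying $\varepsilon_1,\varepsilon_2$ by independent random signs makes both sequences stationary, with mutual informations at most $\varepsilon_i^2/2$. The two-sided correlation test then exceeds its level in the limit. Thus the condition $n\rho_X\rho_W\to0$ from Theorem 2 cannot be weakened to boundedness.

### C. The Need for Smoothing

Let $Y_t=E_t$ and $Z_t=N_t$ be independent sequences of fair signs, with $n_0\ge1$. Use for both an AR(1) model with pole $-\varepsilon$, where $0<\varepsilon<1$. The residual $\hat E_t=E_t+\varepsilon E_{t-1}$ determines both $E_t$ and $E_{t-1}$. Hence

$$
\sum_{t=1}^n(E_tN_t-E_{t-1}N_{t-1})
$$

is a statistic of the unordered residual pairs. It telescopes, so its absolute value is at most $2$. After random re-pairing and division by $\sqrt n$, it converges to $\mathcal N(0,2)$, again by [24].

The permutation test that rejects for small absolute values therefore has type I error tending to one, however fast $\varepsilon\to0$. Accurate identification alone cannot make every statistic valid under arbitrary noise, which is why Algorithm 2 uses dither.

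## VI. Conclusion

We proved that permutation tests of independence are doubly robust for every statistic: their level error is controlled by the product of the two samples' deviations from exchangeability. For linear systems with smooth noises, this justifies permuting the residuals of one fitted model per system, under a sharp condition on the product of the prediction errors. For arbitrary noises, dithering and a confidence bound on the model errors give a finite sample level. For translation-invariant statistics and sufficiently accurate models, they also give the asymptotic power of the dithered oracle.
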